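# Linear Games in Banach Spaces with Unconditional Structure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare the minimax regret $V_T$ of the linear game on the unit ball of a Banach space with the Rademacher average $R_T$ of the dual ball. Among norms on $\mathbb R^d$ that are invariant under sign changes, the largest ratio $V_T/R_T$ has order $\min\{T^{1/4},\sqrt{\log d}\}$. We also determine its order among norms that are invariant under both sign changes and permutations, where it is $\log\log d$ once $T\ge\log d$. All the examples are explicit. In each fixed space with local unconditional structure, in the sense of Dubinsky, Pełczyński and Rosenthal, we prove that the ratio is bounded in $T$. If the dual of such a space has type $p>1$ with constant $A$, the regret is $O(A^2T^{1/p})$, with an implied constant depending only on the unconditionality constant. We show that the square is necessary.

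## 1 Introduction

In an online linear game, an adversary can fix $T$ functionals in advance and play each with a random sign. The regret it forces in this way is the Rademacher average $R_T$. The minimax regret $V_T$ may be larger, because the adversary can also let each functional depend on the earlier signs. The ratio $V_T/R_T$ measures what this freedom is worth.

The technical report of Sridharan and Tewari [1, Theorem 2] states that $V_T\le2R_T$. The proof of its Lemma 14 moves a supremum outside an expectation over earlier rounds, and the conference version [2] uses martingale type in place of Rademacher type. James's nonreflexive space of type 2 [3] shows that this change is needed in general. However, the report develops its algorithms under the assumption of *local unconditional structure* [1, Assumption 8], which excludes such spaces. Most norms used in learning satisfy more: they are *unconditional* (invariant under sign changes) and often *symmetric* (invariant under permutations as well). We determine how much of the inequality $V_T\le2R_T$ holds under these assumptions.

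For each fixed space with local unconditional structure, we show that $V_T=\Theta(R_T)$. The constant is of order at most $\sqrt N$, where $N$ is the first time at which $R_N\le N/2$, and this order is optimal. For the weaker Gordon–Lewis version of the assumption, our bound loses a factor $\sqrt{\log T}$.

No universal constant works, even for symmetric norms in finite dimension. Up to absolute constants, the largest ratios are as follows.

| Norms on $\mathbb R^d$ | Supremum of $V_T/R_T$ |
|---|---|
| unconditional, $d\ge2$ | $\min\{T^{1/4},\sqrt{\log d}\}$ |
| symmetric, $d\ge16$ | $\min\{T^{1/4},\sqrt{\log\log d}\}+\min\{\log T,\log\log d\}$ |

We also find the optimal constant in the bound $V_T\le CT^{1/p}$ of [1, Theorems 3 and 9] for spaces with a 1-unconditional basis. It is of the order of the *square* of the type constant.

The closest earlier work is Figiel's renorming theory for lattices ([4]; see [5, Section 1.f]). It transfers power-type estimates from independent sums to martingales. Quantitative bounds on the cotype it requires are due to König and Tzafriri [6]. Our upper bound compares the two quantities at each horizon, without assuming a power law, and our examples show that it is sharp. In UMD spaces such a comparison follows from decoupling, which Foster et al. [7] use to design algorithms. Decoupling can fail even in superreflexive lattices (see [8, 9]). Its failure alone gives no lower bound on $V_T/R_T$, since $R_T$ is a supremum over all fixed sequences. We credit the classical tools in our proofs where they are used.

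Section 2 fixes notation. Section 3 proves the general upper bound (Theorem 3). Section 4 constructs the matching unconditional norms (Theorems 7 and 8). Section 5 treats symmetric norms (Theorem 9), and Section 6 lists open questions. Auxiliary lemmas are stated and proved in the appendix.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

### 2.1 Regret and Rademacher Averages

Let $\mathfrak B$ be a nonzero real Banach space with unit ball $U(\mathfrak B)$. In round $t$ the player picks $\mathbf w_t\in U(\mathfrak B)$, and the adversary then picks $\ell_t\in U(\mathfrak B^\star)$. We write $\|\cdot\|$ for the norm of $\mathfrak B^\star$, and we specify examples by giving this dual norm.

**Definition 1.** *With the infimum taken over player strategies, let*
$$V_T=\inf\sup_{\ell_{1:T}}\Big(\sum_{t}\ell_t(\mathbf w_t)+\Big\|\sum_t\ell_t\Big\|\Big),\qquad R_T=\sup_{\ell_{1:T}}\mathbb E\Big\|\sum_t\epsilon_t\ell_t\Big\|.$$
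*Let $N$ be the least $n\ge1$ with $R_n\le n/2$, and let $N=\infty$ if there is none.*

A *tree* is a sequence $u_t=u_t(\epsilon_{1:t-1})\in U(\mathfrak B^\star)$. Its martingale is $M_t=\sum_{s\le t}\epsilon_su_s$. Let $W_T$ be the supremum of $\mathbb E\|M_T\|$ over trees. It is known [2, 10] that
$$R_T\le W_T\le V_T\le\min\{T,2W_T\}.\tag{1}$$
Lemma 13 gives a proof that needs no compactness.

We use Khintchine's inequality in the form $\mathbb E|\sum_t a_t\epsilon_t|\ge\|a\|_2/\sqrt2$ [11]. The sequence $R_n$ is nondecreasing and subadditive, with $R_1=1$. Repeating each functional $m$ times gives $R_{mn}\ge\sqrt{m/2}\,R_n$. Hence, for integers $1\le n\le T$ and $q\ge1$,
$$R_T\ge\sqrt{T/2},\qquad R_n\le2\sqrt{n/T}\,R_T,\qquad\min\{T,\,qR_{\lceil T/q\rceil}\}\le3\sqrt q\,R_T.\tag{2}$$

### 2.2 Unconditional Structure and Type

Products, absolute values and inequalities between vectors of $\mathbb R^d$ are coordinatewise. An unconditional norm is monotone in $|y|$. Unconditionality and symmetry both pass to the dual norm. A basis is *$\lambda$-unconditional* if changing the signs of coordinates increases norms by a factor of at most $\lambda$.

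**Definition 2.** *The space $\mathfrak B$ has $\lambda$-l.u.st. [12] if every finite-dimensional subspace lies in a finite-dimensional subspace with a $\lambda$-unconditional basis. It has $\lambda$-GL-l.u.st. [13] if the inclusion of every finite-dimensional subspace factors through some $\mathbb R^D$ with an unconditional norm, by two maps whose norms have product at most $\lambda$.*

The first property implies the second, and every Banach lattice has both. The *type 2 constant* of a normed space is the least $\tau$ such that $\mathbb E\|\sum_t\epsilon_ty_t\|^2\le\tau^2\sum_t\|y_t\|^2$ for all finite sequences.

For $y\in\mathbb R^T$ and $q\ge1$, put
$$K_q(y)=\max\Big\{\sum_ta_t|y_t|:\ a\in[0,1]^T,\ \sum_ta_t^2\le q\Big\}.$$
This norm governs the tails of Rademacher sums [14]. It satisfies $K_{16q}\le4K_q$ and $K_q(y)\le\min\{\|y\|_1,\sqrt q\|y\|_2\}$, and it equals $\|y\|_1$ when $q\ge T$. For a sequence of vectors, we apply $K_q$ in each coordinate. *Sparse signs of density $1/q$* are independent variables $\delta_t$ that equal each of $\pm1$ with probability $1/(2q)$ and vanish otherwise.

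## 3 Games with Local Unconditional Structure

If $N>T$, then $V_T\le T<2R_T$ in any space. The following theorem covers the remaining horizons.

**Theorem 3.** *Suppose $N<\infty$. If $\mathfrak B$ has $\lambda$-l.u.st., then for all $T$,*
$$V_T\le C\lambda^2NR_{\lceil T/N\rceil}\qquad\text{and}\qquad V_T\le C\lambda^2\sqrt N\,R_T.$$
*If $\mathfrak B$ has $\lambda$-GL-l.u.st., then $V_T\le C\lambda\sqrt{N\log(2T)}\,R_T$.*

Since decoupling is unavailable, we reweight the increments before giving them fresh signs. The weights come from the next proposition, a pathwise form of the splitting used in lattice renorming [4, 5].

**Proposition 4.** *Let $q\ge2$, and let $M_t=\sum_{s\le t}\epsilon_su_s$, where each $u_s$ is a real function of $\epsilon_{1:s-1}$. There are random variables $\rho_t\ge0$ such that*
$$\mathbb E[\rho_t^q\mid\epsilon_{1:t-1}]=1,\qquad|M_T|\le2K_q(\rho_1u_1,\dots,\rho_Tu_T).$$

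*Proof.* Let $z_t=\mathbb E[|M_t|^q\mid\epsilon_{1:t-1}]^{1/q}$. Bonami's two-point inequality [15] states that $(\mathbb E|x+\epsilon u|^q)^{2/q}\le x^2+(q-1)u^2$. Together with the Jensen and triangle inequalities, it gives
$$0\le z_t-|M_{t-1}|\le|u_t|,\qquad z_t^2-M_{t-1}^2\le qu_t^2.\tag{3}$$
Put $\xi_t=|M_t|/z_t$ and $\beta_t=|M_{t-1}|/z_t$, taking both to be 1 if $z_t=0$. Define
$$\rho_t=\prod_{s=t}^T\xi_s,\qquad\pi_t=\prod_{s=t+1}^T\beta_s\in[0,1].$$
Each $\xi_s^q$ has conditional mean 1, which proves the moment claim.

Iterating $|M_{s-1}|\xi_s=\beta_s|M_s|$ gives $z_t\rho_t=\pi_t|M_T|$ and $\pi_0|M_T|=0$. If $u_t=0$, then $\beta_t=1$, and we set $a_t=0$. Otherwise set
$$a_t=\pi_t\,\frac{z_t^2-M_{t-1}^2}{z_t|u_t|}.$$
By (3), $0\le a_t\le2$ and $a_t^2\le q\pi_t^2(1-\beta_t^2)=q(\pi_t^2-\pi_{t-1}^2)$. Thus $\sum_ta_t^2\le q$. Finally,
$$\sum_ta_t\rho_t|u_t|=\sum_t\pi_t(1-\beta_t^2)z_t\rho_t=\sum_t(\pi_t^2-\pi_{t-1}^2)|M_T|=|M_T|.\qquad\square$$

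Apply Proposition 4 in each coordinate of an $\mathbb R^D$-valued martingale. By Lemma 14, with fresh sparse signs of density $1/q$,
$$|M_T|\le2K_q(\rho u)\le6q\,\mathbb E_\delta\Big|\sum_t\delta_t\rho_tu_t\Big|.\tag{4}$$

*Proof of Theorem 3.* Fix a tree. Its martingale takes finitely many values, so restriction to a suitable finite-dimensional $E\subseteq\mathfrak B$ changes $\mathbb E\|M_T\|$ arbitrarily little. By the Hahn–Banach theorem, $R_n(E)\le R_n(\mathfrak B)$ for all $n$.

Under $\lambda$-l.u.st., we may assume that $E^\star=\mathbb R^D$ has a $\lambda$-unconditional coordinate basis. The norm $\|y\|_Z=\max_{|z|\le|y|}\|z\|$ is unconditional and satisfies $\|y\|\le\|y\|_Z\le\lambda\|y\|$. Take $q=4N$. By (4) and Lemma 15,
$$\|M_T\|\le C\lambda qR_{\lceil T/q\rceil}\Big(\frac1T\sum_t\|\rho_tu_t\|^2\Big)^{1/2}.\tag{5}$$
Lemma 16, applied conditionally on $\epsilon_{1:t-1}$ with $P$ the identity, gives $\mathbb E\|\rho_tu_t\|^2\le16\lambda^2$. The first two bounds now follow from (1) and (2).

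Under $\lambda$-GL-l.u.st., the restriction map factors as $\mathfrak B^\star\xrightarrow{J}Z\xrightarrow{P}E^\star$. Here $Z$ is $\mathbb R^D$ with an unconditional norm, $\|J\|\le\lambda$ and $\|P\|\le1$. Put $v_t=Ju_t$, $s=\lceil\log_2(2T)\rceil$ and $q=4Ns$. Since $\rho\le2+\rho^s/T$ for every $\rho\ge0$, Proposition 4 gives
$$|JM_T|\le4K_q(v)+\frac2T\sum_t\rho_t^s|v_t|.$$
Apply the monotone seminorm $|y|_P=\max_{|z|\le|y|}\|Pz\|\le\|y\|_Z$. By Lemmas 14 and 15, the first term contributes at most $C\lambda qR_{\lceil T/q\rceil}$. By Lemma 16, the second contributes at most $8\lambda$ in expectation. Conclude with (1) and (2). $\square$

**Corollary 5.** *Let $\mathfrak B$ have $\lambda$-l.u.st. Then:*

1. *The ratio $V_T/R_T$ is bounded in $T$.*
2. *For all $T$, $V_T\le C\lambda^2R_T^2/\sqrt T$ and $V_T\le C\lambda T^{1/4}R_T$.*
3. *If $1<p\le2$ and $R_n\le An^{1/p}$ for all $n$, then $V_T\le C\lambda^2A^2T^{1/p}$ for all $T$.*

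*Proof.* For $T<N$, use $V_T\le2R_T$, (2) and $A\ge1$. Suppose $N\le T$. Part 1 is immediate.

For part 2, we have $N\ge2$ and $N/4\le R_{N-1}\le2\sqrt{N/T}R_T$. Thus $\sqrt N\le8R_T/\sqrt T$, which gives the first bound. Its geometric mean with $V_T\le T$ is the second.

For part 3, let $p'=p/(p-1)$. Then $N\le\lceil(2A)^{p'}\rceil$, so $NR_{\lceil T/N\rceil}\le2AN^{1/p'}T^{1/p}\le6A^2T^{1/p}$. $\square$

## 4 Strategy for the Adversary

We construct a norm in which the adversary gains from $k$ successive choices among $2^k$ alternatives. Each choice determines the coordinates on which the next one is made, so a fixed sequence cannot profit from all of them. Taking a maximum along branches goes back to James's tree space [16]. Polynomial designs, as in [17], keep the dimension exponential in $k$ rather than in $k^2$.

Fix $k\ge2$ and let $\Sigma=\{\pm1\}^k$. A *node* is a word $s\in\Sigma^{j-1}$ with $1\le j\le k$, and $j$ is its level. Let $\mathbb F$ be a field with $n$ elements, where $n\in[2k^6,4k^6)$ is a power of two. Assign to the nodes distinct polynomials $\varphi_s$ over $\mathbb F$ of degree less than $k^2$. For a node $s$ at level $j$, put
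$$A_s=\{(j,z,\varphi_s(z)):z\in\mathbb F\}\subseteq\Omega:=\{1,\dots,k\}\times\mathbb F^2.$$
These sets have size $n$. Two of them share at most $k^2$ points, and they are disjoint if their levels differ.

For $y\in\mathbb R^{\Omega\times\Sigma}$, define
$$H(y)=\Big(\frac1n\sum_{a\in\Omega}\max_{x\in\Sigma}|y_{a,x}|^2\Big)^{1/2},\qquad f_{s,x}(y)=\frac1n\sum_{a\in A_s}|y_{a,x}|,$$
$$\|y\|=\max\Big\{H(y),\ \max_{x_1,\dots,x_k\in\Sigma}\sum_{j=1}^kf_{x_{1:j-1},x_j}(y)\Big\}.\tag{6}$$
Call this space $Y_k$. Its norm is unconditional, and its dimension is $D=kn^22^k\le2^{16k}$.

**Proposition 6.** *The space $Y_k$ has the following properties.*

1. *For $T\ge k^2$, some tree has $\mathbb E\|M_T\|\ge k\sqrt T/2$. For $T=k^2$, it has $\|M_T\|=k^2$ surely.*
2. *Its type 2 constant is at most $C\sqrt k$. This remains true if each entry $y_{a,x}$ takes values in its own normed space of type 2 constant at most 2, with $|y_{a,x}|$ denoting its norm.*

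*Proof.* **Part 1.** Let $r=\lfloor T/k^2\rfloor$. Use $k^2$ runs of $r$ rounds, indexed lexicographically by $(j,i)\in\{1,\dots,k\}^2$, and play zero afterwards. Let $S_{j,i}$ be the sum of the signs in run $(j,i)$. Let $x_j(i)$ be the sign of $S_{j,i}$, with ties resolved as $+1$. Throughout run $(j,i)$, use the vector
$$u(a,x)=\mathbf 1\{a\in A_{x_{1:j-1}}\}\,x(i).$$
It depends only on earlier runs. It has norm 1, since $H(u)=1$ and it is supported on one level.

For $a\in A_{x_{1:j-1}}$ we have $M_T(a,x_j)=\sum_i|S_{j,i}|$. Therefore $\|M_T\|\ge\sum_{j,i}|S_{j,i}|$. This sum has mean at least $k^2\sqrt{r/2}\ge k\sqrt T/2$, and it equals $k^2$ when $r=1$.

**Part 2.** Suppose $\sum_t\|y_t\|^2\le1$. Put
$$G=\sum_t\epsilon_ty_t,\qquad\sigma_a^2=\sum_t\max_x|y_{t,a,x}|^2,\qquad\omega_s=\frac1n\sum_{a\in A_s}\sigma_a.$$
Then $\sum_a\sigma_a^2\le n$. Lemma 17 gives $\mathbb E\max_x|G_{a,x}|^2\le Ck\sigma_a^2$, so $\mathbb EH(G)^2\le Ck$.

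Call $s$ *heavy* if $\omega_s\ge k^{-2}$, and *light* otherwise. If there are $m$ heavy nodes, the Cauchy–Schwarz inequality gives
$$\frac{m^2}{k^4}\le\frac1n\Big\|\sum_{s\text{ heavy}}\mathbf 1_{A_s}\Big\|_2^2\le m+\frac{m^2k^2}{n}.$$
Hence $m\le2k^4$.

The type assumption and Minkowski's inequality give
$$\mathbb Ef_{s,x}(G)\le2\omega_s,\qquad\sum_tf_{s,x}(y_t)^2\le\omega_s^2.$$
There are at most $2^{k^2+1}$ pairs $(s,x)$. By Lemma 17, the maximum of $f_{s,x}(G)$ over light $s$ and all $x$ has $L_2$ norm at most $C/k$. A branch has $k$ nodes, so light nodes contribute at most $C$ in $L_2$ to the maximum in (6).

For a branch $x_{1:k}$, let $g$ be the sum of its seminorms $f_{x_{1:j-1},x_j}$ at heavy nodes. The last heavy node and the letter following it determine $g$. Thus there are at most $1+2k^42^k$ such seminorms. Each is dominated by $\|\cdot\|$, so $\sum_tg(y_t)^2\le1$. The sets $A_s$ along a branch are disjoint, so
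$$\mathbb Eg(G)\le2\sum_j\omega_{x_{1:j-1}}\le\frac2n\sqrt{kn}\,\|\sigma\|_2\le2\sqrt k.$$
Lemma 17 now bounds the $L_2$ norm of $\max_gg(G)$ by $C\sqrt k$. $\square$

When $\mathfrak B^\star=Y_k$, we therefore have $N\le Ck$ and $V_T/R_T\ge c\sqrt k$ for every $T\ge k^2$. Both l.u.st. bounds in Theorem 3 are attained, up to constants, at all these horizons.

**Theorem 7.** *For $T\ge1$ and $d\ge2$, the supremum of $V_T/R_T$ over unconditional norms on $\mathbb R^d$ is within absolute constant factors of $\min\{T^{1/4},\sqrt{\log d}\}$.*

*Proof.* Corollary 5 gives the upper bound $CT^{1/4}$. For the other one, use (5) with $\lambda=1$ and $q=1+\lceil\log_2d\rceil$. We have
$$\mathbb E\|\rho_tu_t\|^2\le\mathbb E\|\rho_t\|_\infty^2\le d^{2/q}\le4,$$
so (1) and (2) give $V_T\le C\sqrt qR_T$.

For the lower bound, let $k=\lfloor\min\{\sqrt T,(\log_2d)/16\}\rfloor$. If $k<2$, the inequality $V_T\ge R_T$ suffices. Otherwise apply Proposition 6 to $Y_k\oplus_2\ell_2^{d-D}$. $\square$

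The same spaces show that the square in part 3 of Corollary 5 is needed even as $T\to\infty$.

**Theorem 8.** *For every $p\in(1,2]$ and $A\ge1$, there is a reflexive space with a 1-unconditional basis whose dual satisfies*
$$\mathbb E\Big\|\sum_t\epsilon_ty_t\Big\|\le A\Big(\sum_t\|y_t\|^p\Big)^{1/p}$$
*for all finite sequences, while $V_T\ge cA^2T^{1/p}$ for all sufficiently large $T$.*

*Proof.* Let $\tau=C_0\sqrt k$ be the bound of Proposition 6, with $C_0\ge1$, and let $p'=p/(p-1)$. Suppose $\sum_t\|y_t\|^p=1$ in $Y_k$. Separating the vectors of norm greater than $\theta=\tau^{-2/p}$ from the others gives
$$\Big(\mathbb E\Big\|\sum_t\epsilon_ty_t\Big\|^2\Big)^{1/2}\le\theta^{1-p}+\tau\theta^{1-p/2}\le2C_0k^{1/p'}.$$
Summing $p$th moments shows that $\mathfrak B^\star=\ell_p(Y_k)$ has type $p$ with the same constant.

Running the depth-$k^2$ tree in successive summands gives, for $T\ge k^2$,
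$$V_T\ge k^2\lfloor T/k^2\rfloor^{1/p}\ge\tfrac12k^{2/p'}T^{1/p}.$$
If $A\ge4C_0$, choose $k=\lfloor(A/(2C_0))^{p'}\rfloor$. Otherwise $\mathfrak B^\star=\ell_p$ suffices. $\square$

## 5 Games with Symmetric Norms

Permutation invariance reduces the dependence on the dimension, but does not remove it.

**Theorem 9.** *For $T\ge1$ and $d\ge16$, the supremum of $V_T/R_T$ over symmetric norms on $\mathbb R^d$ is within absolute constant factors of*
$$\min\{T^{1/4},\sqrt{\log\log d}\}+\min\{\log T,\log\log d\}.$$

*Proof.* The upper bound combines Corollary 5 with Proposition 12. Propositions 10 and 11, with the largest admissible $k$ and $L$, give the two terms of the lower bound. If no parameter is admissible, the corresponding term is bounded and $V_T\ge R_T$ suffices. $\square$

The first construction applies Davis's embedding method [18] to $Y_k$.

**Proposition 10.** *If $k\ge2$, $T\ge k^2$ and $\log_2d\ge2^{32k}$, some symmetric norm on $\mathbb R^d$ has $V_T\ge c\sqrt kR_T$.*

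*Proof.* Number the coordinates of $Y_k$ from 1 to $D$, and let $n_j=(2D^2)^{12j}\le d$. On $\mathbb R^d$, define symmetric norms
$$|z|_j=\inf_{z=z'+z''}\big(n_j^{-1/6}\|z'\|_2+n_j^{1/12}\|z''\|_4\big),\qquad\|z\|_{\rm sym}=\big\|(|z|_j)_{j\le D}\big\|_{Y_k}.$$
The type 2 constants of $\ell_2$ and $\ell_4$ are at most $1$ and $\sqrt3$, so that of $|\cdot|_j$ is at most 2. Proposition 6 gives $R_T\le C\sqrt{kT}$.

Let $v_j=n_j^{-1/3}\mathbf 1_{\{1,\dots,n_j\}}$. The two trivial decompositions give $|v_j|_j\le1$ and $|v_j|_i\le1/(2D^2)$ for $i\ne j$. Testing against $n_j^{-2/3}\mathbf 1_{\{1,\dots,n_j\}}$ shows that $|v_j|_j=1$.

In $Y_k$ we have $\|y\|_1\le D\sqrt n\|y\|$ and $\|\mathbf 1\|=\sqrt{kn}$. Hence
$$\Big|\,\Big\|\sum_jy_jv_j\Big\|_{\rm sym}-\|y\|\,\Big|\le\frac{\|y\|_1\|\mathbf 1\|}{2D^2}\le\frac{\|y\|}2.$$
Transferring the tree of Proposition 6 gives $V_T\ge k\sqrt T/6$. $\square$

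The second construction repeatedly discards the losing half of a set of coordinates, as in Garling's example for $c_0$ [8]. It does so in $L$ stages of increasing amplitude. An adaptive adversary collects the sum of the $L$ gains, while a fixed sequence collects only the largest. We run this process on $L$ time scales at once, so that a fixed sequence gains little by concentrating on selected rounds.

**Proposition 11.** *If $L\ge4$ is a power of two and $\min\{T,\log_2d\}\ge2^{8L}$, some symmetric norm on $\mathbb R^d$ has $V_T\ge cLR_T$.*

*Proof.* **The norm.** Call the dyadic intervals of length $2^{-6L}$ in $[0,1)$ *cells*. Let $\Gamma$ consist of the dyadic intervals of lengths $2^{-j}$ with $4L<j\le5L$. Split each $I\in\Gamma$ into equal parts $I_L,\dots,I_1$, listed from left to right.

Put $m_l=2^{4^l}$ for $0\le l\le L$, and $m=m_L$. Assign to the intervals $I\in\Gamma$ distinct numbers $n_I\in\{m^3,m^6,\dots,m^{3|\Gamma|}\}$. Since $|\Gamma|\le2^{5L+1}$, we have $\sum_In_Im\le d$.

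Let $\langle z\rangle_r$ be the quadratic mean of the $r$ largest entries of $|z|$, padded with zeros if $r>d$. Define symmetric norms
$$\nu_{I,l}(z)=2^ln_I^{1/4}\langle z\rangle_{n_Im_l}+m^{-1/2}\|z\|_4\qquad(I\in\Gamma,\ 0\le l\le L).$$
Let $Q(z)^2$ be the least total mass of a nonnegative measure $\mu$ on the cells such that
$$\nu_{I,l}(z)^2\le\sum_{l'=1}^L4^{-|l-l'|}\mu(I_{l'})\qquad\text{for all }I,l.\tag{7}$$
These constraints are jointly convex in $(z,\mu)$, and $Q$ is homogeneous. Thus $Q$ is a symmetric norm. Finally, set
$$F(z)=4^L\sum_{I\in\Gamma}\sqrt{|I|}\,\nu_{I,0}(z),\qquad\|z\|=\max\{F(z),Q(z)\}.$$

**Fixed sequences.** Suppose $0<\sum_t\|z_t\|^2\le1$. Put
$$G=\sum_t\epsilon_tz_t,\qquad S=\Big(\sum_tz_t^2\Big)^{1/2},\qquad s_{I,l}^2=\sum_t\nu_{I,l}(z_t)^2.$$
Each of the two summands of $\nu_{I,l}(S)$ is at most $s_{I,l}$. Also $\mathbb E\|G\|_4\le3^{1/4}\|S\|_4$.

Apply Lemma 18 with $r=n_Im_l\ge2n_I$. Since $\langle S\rangle_{r2^j}\le(r2^j)^{-1/4}\|S\|_4$, the terms with $j+1\ge4^{L+1}$ satisfy
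$$2^ln_I^{1/4}\sqrt{j+1}\,\langle S\rangle_{r2^j}\le2^{2L+1}m^{-1}\|S\|_4\le s_{I,l}.$$
The remaining terms are at most $2^{L+1}s_{I,l}$. When $l=0$ and $4^{l'}\le j+1<4^{l'+1}$ with $l'\le L$, the term is also at most $2s_{I,l'}$. Therefore
$$\mathbb E\nu_{I,l}(G)\le C2^Ls_{I,l},\qquad\mathbb E\nu_{I,0}(G)\le C\max_ls_{I,l}.\tag{8}$$

Adding the optimal measures for the $z_t$ gives a measure $\mu$ of mass at most 1 that satisfies (7) with $s_{I,l}^2$ on the left. It follows that $Q(G)\le\max_{I,l}\nu_{I,l}(G)/s_{I,l}$. By (8) and Lemma 17, $\mathbb EQ(G)\le C2^L$. By (8) and Lemma 19,
$$\mathbb EF(G)\le C4^L\sum_{I\in\Gamma}\max_l\sqrt{|I|\,\mu(I_l)}\le C4^L\sqrt L.$$
Hence $R_T\le C4^L\sqrt{LT}$.

**The tree.** Give each cell $\lfloor T2^{-6L}\rfloor$ consecutive rounds, from left to right. Each part $I_l$ of $I$ then receives $T_I$ rounds, where $T_I\ge\max\{4^L,T|I|/(2L)\}$. Give the intervals $I$ disjoint sets of $n_Im$ coordinates, all initially *alive*.

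Divide the rounds of $I_l$ into $r_l=4^l-4^{l-1}$ runs of length $\lfloor T_I/r_l\rfloor$. During a run, the $I$-component of $u_t$ equals $2^{-l}n_I^{-1/4}$ on half of the alive coordinates of $I$, and the negative of this on the other half. After the run, keep alive a half whose total increment in that run is nonnegative. The $I$-component is zero outside these runs. Let $u_t$ be the sum of all components. During $I_l$, the number of alive coordinates falls from $n_Im_l$ to $n_Im_{l-1}$.

We check that $\|u_t\|\le3$. In a round belonging to $I_{l'}$, the $I$-component contributes at most
$$2^{l-l'}\min\{1,(m_{l'}/m_l)^{1/2}\}\le2^{-|l-l'|}$$
to the first summand of $\nu_{I,l}$. A component belonging to $I'\ne I$ contributes at most
$$2^L\min\{(n_I/n_{I'})^{1/4},\ m^{1/2}(n_{I'}/n_I)^{1/4}\}\le2^Lm^{-1/4}.$$
At most $L$ components are nonzero, and each has $\ell_4$ norm at most $m^{1/4}$. So all contributions other than the first total at most $L(2^L+1)m^{-1/4}\le2^{-8L}$. This gives $F(u_t)\le3$. It also shows that (7) holds when $\mu$ is the uniform probability measure plus mass 2 on the current cell. Thus $Q(u_t)\le\sqrt3$, and $u_t/3$ is a tree.

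At the end, $n_Im_0$ coordinates of $I$ are alive, and $M_T$ takes the same nonnegative value on all of them. Khintchine's inequality gives
$$\mathbb E\nu_{I,0}(M_T)\ge\sum_{l=1}^L2^{-l}r_l\sqrt{\frac{T_I}{4r_l}}\ge cL\sqrt{T_I}\ge c\sqrt{LT|I|}.$$
Since $\sum_{I\in\Gamma}|I|=L$, we obtain $V_T\ge\mathbb EF(M_T)/3\ge cL\,4^L\sqrt{LT}$. $\square$

For the upper bound, we use the fact that large deviations occur on few coordinates. In a symmetric space, a fixed sequence can imitate them by using many disjoint copies of those coordinates.

**Proposition 12.** *Every symmetric norm on $\mathbb R^d$, $d\ge16$, satisfies*
$$V_T\le C\big(\sqrt{\log\log d}+\min\{\log T,\log\log d\}\big)R_T.$$

*Proof.* Scale the norm so that $\|y\|_\infty\le\|y\|\le\|y\|_1$, and fix a tree. Put $h=\lceil\log_2d\rceil$ and $b_l=2^l\lceil\log_2h\rceil$. Let $\Lambda$ be the least $l\ge0$ with $b_l\ge\min\{T,h/2\}$. Then $\Lambda\le\log_2\min\{T,h\}$ and $b_\Lambda\le h$.

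**Exceptional coordinates.** For $l\le\Lambda$, let $E_{t,l}$ be the set of $i$ such that, for some $s\in[t,T]$,
$$|M_s(i)-M_{t-1}(i)|>4K_{8b_l}(u_{t:s}(i))+2\sqrt T/d.$$
We claim that
$$\Pr(i\in E_{t,l}\mid\epsilon_{1:t-1})\le C2^{-8b_l}.\tag{9}$$
Write $q=8b_l$, fix $\kappa>0$, and suppress $i$. We have $\log\cosh x\le\max_{0\le a\le1}(a|x|-a^2/2)$. So if $K_q(u_{t:s})\le\kappa$, then
$$\sum_{r=t}^s\log\cosh(qu_r/\kappa)\le\max_a\big(\max\{q,\sqrt q\|a\|_2\}-\|a\|_2^2/2\big)\le q.$$
Apply the maximal inequality to the two nonnegative martingales
$$\exp\big(\pm q(M_s-M_{t-1})/\kappa\big)\Big/\prod_{r=t}^s\cosh(qu_r/\kappa).$$
With conditional probability at least $1-2e^{-q}$, every $s$ with $K_q(u_{t:s})\le\kappa$ has $|M_s-M_{t-1}|\le2\kappa$. As $K_q(u_{t:s})\le\sqrt{8hT}$, a union bound over at most $Ch$ values $\kappa=2^j\sqrt T/d$, $j\ge0$, suffices. Since $h\le2^{b_l}$, this proves (9).

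**Decomposition.** For a fixed coordinate $i$, let $t_l\le T+1$ be the first $t$ with $i\notin E_{t,l}$, and let $t_{-1}=T+1$. These times are nonincreasing in $l$. If $i\notin E_{1,\Lambda}$, the intervals $[t_l,t_{l-1})$, $0\le l\le\Lambda$, partition the rounds. Bound the increment on each interval using $i\notin E_{t_l,l}$. For $l\ge1$, every round $t$ in that interval has $i\in E_{t,l-1}\cap E_{1,l-1}$. With $y^l_t=u_t\mathbf 1_{E_{t,l}\cap E_{1,l}}$, we get
$$|M_T|\le|M_T|\mathbf 1_{E_{1,\Lambda}}+\frac{2(\Lambda+1)\sqrt T}{d}\mathbf 1+4K_{8b_0}(u)+16\sum_{l<\Lambda}K_{b_l}(y^l).\tag{10}$$

If $b_\Lambda\ge T$, the first term vanishes. Otherwise $b_\Lambda\ge h/2$, and (9) with the Cauchy–Schwarz inequality bounds its expected norm by $C\sqrt T$. The second term has norm at most $C(\Lambda+1)R_T$. By Khintchine's inequality, the third has norm at most $C\sqrt{b_0}R_T$. It remains to prove $\mathbb E\|K_{b_l}(y^l)\|\le CR_T$ for $l<\Lambda$.

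**Disjoint copies.** Fix such an $l$, drop it from the notation, and let $n=2^b$. Then $h\le n\le d$. Suppose $z_1,\dots,z_T$ are supported on a common set of size at most $d/n$. Let $z_t^{(n)}$ consist of $n$ disjoint copies of $z_t$, placed in the same way for all $t$.

Multiply the $j$th copy in $z_t^{(n)}$ by an independent sign $\eta_{t,j}$, which does not change its norm. By symmetry, the Rademacher sum of these vectors with fresh signs $\epsilon'_t$ has norm at least $\|\max_j|\sum_t\epsilon'_t\eta_{t,j}z_t|\|$. Lemmas 14 and 15 therefore give
$$\|K_b(z)\|\le CR_T\Big(\frac1T\sum_t\|z_t^{(n)}\|^2\Big)^{1/2}.\tag{11}$$

Call $t$ *good* if, for each $0\le r\le h$, the set $E_t$ contains at most $2^r/(2n)$ of the $\min\{2^r,d\}$ largest coordinates of $|u_t|$. By (9) and Markov's inequality, $t$ fails to be good with probability at most $Cn^{-6}$. Likewise, $\Pr(|E_1|>d/n)\le Cn^{-7}$.

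Suppose $|E_1|\le d/n$. If $t$ is good, then $E_t$ contains at most a fraction $1/n$ of each set $\{|u_t|>x\}$. The decreasing rearrangement of $|y_t^{(n)}|$ is then dominated by that of $|u_t|$, so $\|y_t^{(n)}\|\le1$. For the other $t$, we have $\|y_t^{(n)}\|\le n$.

If $|E_1|>d/n$, split $E_1$ into at most $2n$ sets of size at most $d/n$. Applying (11) to each gives $\|K_b(y)\|\le Cn^2R_T$. Altogether,
$$\mathbb E\|K_b(y)\|\le CR_T\big((1+Cn^{-4})^{1/2}+n^{-5}\big)\le CR_T.$$
Now (10) and (1) finish the proof. $\square$

## 6 Discussion

Unconditional structure makes the Rademacher average the correct rate of regret in each fixed space. It does not make the comparison uniform over spaces. In $Y_k$, for $\varepsilon<1/4$, the average $R_T/T$ falls below $\varepsilon$ after $O(k/\varepsilon^2)$ rounds, while $V_T/T$ is still at least $\varepsilon$ at a time of order $k^2/\varepsilon^2$.

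We do not know whether the factor $\sqrt{\log T}$ is needed under GL-l.u.st. By Corollary 5, a space with GL-l.u.st. and unbounded $V_T/R_T$ could not have l.u.st. We have also not optimized the dependence on $\lambda$.

Our player uses the potential of Lemma 13, which is a supremum over trees. It would be useful to attain Theorem 3 and Proposition 12 in polynomial time, given an oracle for the norm.

## Appendix

Lemmas 13–18 are versions of standard estimates, proved here in the forms we need. Lemma 14 is in the spirit of [14], Lemma 15 uses James's equal-norm argument [3], and Lemma 16 uses submultiplicativity as in [19].

**Lemma 13.** *The inequalities (1) hold in every Banach space.*

*Proof.* Fixed sequences are trees. Playing $\ell_t=\epsilon_tu_t$ forces expected regret $\mathbb E\|M_T\|$, and playing $\mathbf w_t=0$ gives $V_T\le T$.

For the last bound, let $\Phi_n(y)=\sup\mathbb E\|y+2M_n\|$, with the supremum over trees of depth $n$. This function is convex. Suppose $n$ rounds remain and the past losses sum to $y$. Write $f=\Phi_{n-1}$ and fix $\eta>0$. Choose a nearly optimal tree for $f(y)$, and average nearly norming vectors over its outcomes. This gives $\mathbf w\in U(\mathfrak B)$ with $f(y+z)\ge f(y)+z(\mathbf w)-\eta$ for all $z$. For $\|\ell\|\le1$,
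$$\begin{aligned}f(y+\ell)-\ell(\mathbf w)&\le\tfrac12f(y+2\ell)+\tfrac12f(y)-\ell(\mathbf w)\\&\le\tfrac12f(y+2\ell)+\tfrac12f(y-2\ell)+\eta\le\Phi_n(y)+\eta.\end{aligned}$$
Playing $-\mathbf w$ and telescoping bounds the regret by $2W_T+T\eta$. $\square$

**Lemma 14.** *Let $y\in\mathbb R^T$ and let $q\ge1$ be an integer. For sparse signs $\delta_t$ of density $1/q$ and independent uniform signs $\eta_{t,j}$,*
$$K_q(y)\le3q\,\mathbb E\Big|\sum_t\delta_ty_t\Big|\le6\,\mathbb E\max_{j\le2^q}\Big|\sum_t\eta_{t,j}y_t\Big|.$$

*Proof.* We may assume $y\ge0$. For $a$ admissible in the definition of $K_q$,
$$\mathbb E\Big[\delta_t\sin\Big(\sum_sa_s\delta_s\Big)\Big]=\frac{\sin a_t}{q}\prod_{s\ne t}\mathbb E\cos(a_s\delta_s)\ge\frac{5a_t}{6q}\Big(1-\frac{\|a\|_2^2}{2q}\Big)\ge\frac{a_t}{3q}.$$
Multiplying by $y_t$ and summing proves the first inequality.

For the second, partition the indices into $q$ classes, with Rademacher sums $S_1,\dots,S_q$. Their signs can be taken uniform and independent of their moduli. Among $2^q$ independent copies, one has all signs positive with probability at least $1/2$. The expected maximum is therefore at least $\frac12\sum_r\mathbb E|S_r|$. Now average over partitions, assigning each index to a uniformly random class. $\square$

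**Lemma 15.** *Let $y_1,\dots,y_T\in\mathfrak B^\star$ and $s^2=T^{-1}\sum_t\|y_t\|^2$. For sparse signs of density $1/q$, $q\ge1$,*
$$\mathbb E\Big\|\sum_t\delta_ty_t\Big\|\le3\sqrt2\,sR_{\lceil T/q\rceil}.$$

*Proof.* Assume $s>0$. Put $m_t=\lceil\|y_t\|^2/s^2\rceil$, so that $\sum_tm_t\le2T$. Condition on the support $J$ of $\delta$, and let $m=\sum_{t\in J}m_t$. Replace each nonzero $y_t$ by $m_t$ independently signed copies of $y_t/\sqrt{m_t}$, each of norm at most $s$. Jensen's inequality, Khintchine's inequality and the contraction principle bound the conditional expectation by $\sqrt2sR_m$. With $n=\lceil T/q\rceil$, we have $R_m\le(1+m/n)R_n$ and $\mathbb Em\le2n$. $\square$

**Lemma 16.** *Let $Z$ be $\mathbb R^D$ with an unconditional norm, let $E$ be finite-dimensional with $R_N(E)\le N/2$, and let $P:Z\to E^\star$ have norm at most 1. Put $|y|_P=\max_{|z|\le|y|}\|Pz\|$. If a random vector $\rho\ge0$ has $\mathbb E\rho_i^{4N}\le1$ for all $i$, then $\mathbb E|\rho v|_P^2\le16\|v\|_Z^2$ for every fixed $v$.*

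*Proof.* Let $\gamma(n)$ be the least constant such that, in $E^\star$,
$$\frac1n\sum_{j=1}^n\|x_j\|\le\gamma(n)\max_\pm\Big\|\sum_j\pm x_j\Big\|.$$
Grouping the vectors, and taking a maximal signed sum in each group, shows that $\gamma(nn')\le\gamma(n)\gamma(n')$.

Index $2^N$ vectors by $\sigma\in\{\pm1\}^N$, and suppose all their signed sums have norm at most 1. With independent signs $\eta_\sigma$, put $\ell_t=\sum_\sigma\eta_\sigma\sigma_tx_\sigma$. Then
$$R_N(E)\ge\mathbb E\Big\|\sum_\sigma\eta_\sigma\langle\sigma,\epsilon\rangle x_\sigma\Big\|\ge N\,\mathbb E\|x_\epsilon\|.$$
Thus $\gamma(2^{Nr})\le2^{-r}$ for all integers $r\ge1$.

Assume $\|v\|_Z=1$. For $A\subseteq\{1,\dots,D\}$, let
$$\nu(A)=|v\mathbf 1_A|_P=\max_{\mathbf w\in U(E)}\sum_{i\in A}|v_i(P^\star\mathbf w)_i|\le1.$$
The average of $\nu$ over $n$ disjoint sets is at most $\gamma(n)$.

Suppose a random set $A$ contains each index with probability at most $1/(2n)$. Take $n$ independent copies $A_j$, and put $A'_j=A_j\setminus\bigcup_{r\ne j}A_r$. Given $A_j$, each of its indices survives with probability at least $1/2$. Using a maximizing $\mathbf w$ for $A_j$, we get $\mathbb E\nu(A'_j)\ge\mathbb E\nu(A)/2$. The $A'_j$ are disjoint, so $\mathbb E\nu(A)\le2\gamma(n)$.

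Apply this to $A=\{\rho>2^j\}$ with $n=2^{N(4j-1)}$ and $j\ge1$. It gives $\mathbb E\nu(A)^2\le4\cdot16^{-j}$. Since $\rho\le2+\sum_{j\ge1}2^j\mathbf 1\{\rho>2^j\}$,
$$\big(\mathbb E|\rho v|_P^2\big)^{1/2}\le2+\sum_{j\ge1}2^j\cdot2\cdot4^{-j}=4.\qquad\square$$

**Lemma 17.** *Let $G=\sum_t\epsilon_ty_t$, and let $f_1,\dots,f_m$ be seminorms with $\sum_tf_j(y_t)^2\le v^2$ for all $j$. Then*
$$\big(\mathbb E\max_jf_j(G)^2\big)^{1/2}\le\max_j\mathbb Ef_j(G)+v\sqrt{2\log(em)}.$$

*Proof.* The bounded differences inequality gives $\Pr(f_j(G)-\mathbb Ef_j(G)>x)\le e^{-x^2/(2v^2)}$. Integrating the union bound gives $\mathbb E\max_j(f_j(G)-\mathbb Ef_j(G))_+^2\le2v^2\log(em)$. $\square$

**Lemma 18.** *Let $G=\sum_t\epsilon_tz_t\in\mathbb R^d$ and $S=(\sum_tz_t^2)^{1/2}$. For every integer $r\ge1$,*
$$\mathbb E\langle G\rangle_r^2\le6\beta^2,\qquad\text{where }\beta=\sup_{j\ge0}\sqrt{j+1}\,\langle S\rangle_{r2^j}.$$

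*Proof.* Order the coordinates so that $S$ is nonincreasing. For $r2^j<i\le r2^{j+1}$ we have $S_i^2\le\beta^2/(j+1)$. Hoeffding's inequality then gives $\mathbb E(G_i^2-4\beta^2)_+\le4\beta^2e^{-2(j+1)}$. Hence
$$\mathbb E\langle G\rangle_r^2\le\frac1r\sum_{i\le r}S_i^2+4\beta^2+4\beta^2\sum_{j\ge0}2^je^{-2(j+1)}\le6\beta^2.\qquad\square$$

**Lemma 19.** *In the notation of Proposition 11, every nonnegative measure $\mu$ of mass at most 1 satisfies*
$$\sum_{I\in\Gamma}\max_{1\le l\le L}\sqrt{|I|\,\mu(I_l)}\le C\sqrt L.$$

*Proof.* For $j\le6L$, let $g_j$ equal $(\mu(J)/|J|)^{1/4}$ on each dyadic interval $J$ of length $2^{-j}$. Under Lebesgue measure, $g_j^4$ is a martingale and $\mathbb Eg_j^2\le1$. Where $g_{j-1}>0$,
$$\mathbb E_{j-1}(g_j-g_{j-1})^2\le\frac{\mathbb E_{j-1}(g_j^2-g_{j-1}^2)^2}{g_{j-1}^2}=2\big(g_{j-1}^2-\mathbb E_{j-1}g_j^2\big).$$
Where $g_{j-1}=0$, also $g_j=0$. So the numbers $e_j=\|g_j-g_{j-1}\|_{L_2}$ satisfy $\sum_je_j^2\le2$.

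Let $\kappa=\log_2L$. On each dyadic interval of length $2^{-j}$, let $g_j^*$ be the maximum of $g_{j+\kappa}$. On that interval, $g_{j+i}-g_{j+i-1}$ is constant on each of $2^i$ equal parts. Bounding a maximum by a sum of squares gives
$$\|g_j^*\|_{L_2}\le1+\sum_{i=1}^\kappa2^{i/2}e_{j+i}.$$
By Minkowski's inequality,
$$\Big(\sum_{j=4L+1}^{5L}\|g_j^*\|_{L_2}^2\Big)^{1/2}\le\sqrt L+\sqrt2\sum_{i=1}^\kappa2^{i/2}\le C\sqrt L.$$
The sum in the statement equals $L^{-1/2}\sum_{j=4L+1}^{5L}\|g_j^*\|_{L_2}^2$, which proves the lemma. $\square$
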